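\documentclass[11pt,reqno,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\setenumerate[0]{label=\textnormal{(\roman*)}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[Choosing the Riccati solution in Vasicek-type models]{Which solution of the Riccati equation is the mean-reversion matrix? A sharp threshold for generalized Vasicek-type models}
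\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Vasicek model, algebraic Riccati equation, maximal solution, identifiability, $D$-stability, fractional Brownian motion}
\subjclass[2020]{62M09, 60G10, 15A24, 91G30}

\begin{abstract}
In the generalized multivariate Vasicek model, the positive definite mean-reversion matrix $\Theta$ is estimated by solving an algebraic Riccati equation built from covariances up to a fixed lag. This equation can have $2^{d-1}$ positive definite solutions in dimension $d$, even for Brownian noise. We ask which of them is $\Theta$. We assume that the components of the noise are non-zero, mutually uncorrelated processes and that the stationary covariance decays to zero. Then $\Theta$ is the greatest solution, in every dimension and at every lag, provided that its condition number is at most $7+4\sqrt3$. No bound is needed for $d\le2$. For each $d\ge3$ the constant is optimal: under any larger bound, two Gaussian models with different mean-reversion matrices can produce the same equation. Within the threshold, the greatest solution is a consistent estimator whenever the coefficients are estimated consistently. We also find the sharp threshold for independent fractional Brownian noises at short lags.
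\end{abstract}

\allowdisplaybreaks
\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}
Interest rates tend to return to a long-run level, and different rates pull on each other while doing so. The classical description of the first effect is due to Vasicek \cite{Vas}, and the multivariate version of Langetieg \cite{Lan} accounts for the second. Both models are driven by Brownian motion. Later work has allowed the noise to have memory. In one dimension, for instance, Sottinen and Viitasaari \cite{SV} estimated the speed of mean reversion under a general Gaussian noise with stationary increments.

For several rates and a general noise, Voutilainen, Viitasaari, Ilmonen, Torres and Tudor \cite{VVITT} discovered that the mean-reversion matrix $\Theta$ solves a continuous-time algebraic Riccati equation
\begin{equation}\label{eq:care}
B_t^\top S+SB_t-SC_tS+D_t=0 .
\end{equation}
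Its coefficients depend only on the variance of the noise at a lag $t$ and on covariances of the data up to that lag. Discrete time was treated in \cite{Vou}. Ilmonen, Laurikkala, Ralchenko, Sottinen and Viitasaari \cite{ILRSV} turned this into a fitting procedure for the generalized Vasicek model
\begin{equation}\label{eq:model}
dr_s=\Theta(b-r_s)\,ds+\sigma\,dX_s ,
\end{equation}
where $X$ has stationary increments and uncorrelated components.

A quadratic matrix equation has many solutions, so one has to say which of them is meant. It is shown in \cite{VVITT} that $\Theta$ is the only positive definite solution if $C_t$ and $D_t$ are positive definite, and that this can be arranged by taking $t$ large when the variance of the noise grows. In \cite{ILRSV}, the noise covariance is known only up to a fixed lag, no condition is imposed on $D_t$, and any positive definite solution is accepted. Standard numerical methods, on the other hand, compute the stabilizing solution \cite{Laub}, which is the greatest one. To our knowledge, it has not been asked whether this solution is the right one when $D_t$ is indefinite.

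In this article, we answer that question for noises whose components are non-zero, mutually uncorrelated processes, assuming that the stationary covariance decays. Positive definiteness does not single out $\Theta$: at any given lag, there can be $2^{d-1}$ positive definite solutions even when $X$ is a Brownian motion. However, $\Theta$ is the greatest solution for every such noise, every $\sigma$, every lag and every dimension $d$, as long as the ratio of its extreme eigenvalues is at most
\[
\kappa_*=7+4\sqrt3\approx13.93 .
\]
For $d\le2$ the ratio may be arbitrary. For each $d\ge3$ the constant is optimal, and no other way of choosing a solution does better, because under any larger bound the equation itself does not determine $\Theta$. The greatest solution can be wrong even for three independent fractional Brownian motions. For such noises we determine the sharp threshold at short lags.

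The proof rests on the observation that the $k$th column of the matrix $C_t\Theta-B_t$ is the $k$th column of a function of $\Theta$, where the function is a Poisson integral of the spectrum of the $k$th noise component. We write the Poisson kernel as an inner product of vectors in a circular cone. The half-angle of the cone reaches $45$ degrees exactly at $\kappa_*$. Two classical tools enter. One is the description of the solutions of a Riccati equation by invariant subspaces \cite{Wil,LR}. The other is the bound for a Schur multiplier in terms of a Gram factorization \cite{Paul}. We include the short proofs of the forms that we need. Since $\sigma$ only rescales the columns of $C_t\Theta-B_t$, our main theorem is a statement about $D$-stability; see \cite{Kus} for a survey of that notion.

Section \ref{sec:main} describes the setting and states the results. Section \ref{sec:ex} contains examples that can be checked by hand. The proofs are collected in Section \ref{sec:proofs}.

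\section{Main results}\label{sec:main}
In \eqref{eq:model}, the matrix $\Theta\in\R^{d\times d}$ is symmetric positive definite, $b\in\R^d$, and $\sigma=\diag(\sigma_1,\dots,\sigma_d)$ with $\sigma_k>0$. The noise $X=(X_s)_{s\in\R}$ is centered, square-integrable and mean-square continuous, it has stationary increments, and $X_0=0$. We put $V(s)=\Cov(X_s)$. The centered stationary solution and its covariance are
\[
U_s=\int_{-\infty}^s e^{-\Theta(s-u)}\sigma\,dX_u,\qquad \gamma(s)=\E[U_sU_0^\top].
\]
For a lag $t>0$, the coefficients of \eqref{eq:care} are
\begin{gather*}
B_t=\int_0^t\big(\gamma(s)-\gamma(s)^\top\big)\,ds,\qquad C_t=\int_0^t\!\!\int_0^t\gamma(u-s)\,du\,ds,\\
D_t=\sigma V(t)\sigma-\Cov(U_t-U_0).
\end{gather*}
We usually omit the index $t$, and we denote the left side of \eqref{eq:care} by $\cR(S)$. A \emph{solution} always means a real symmetric solution. We write $\|\cdot\|$ for the Hilbert space norm and for the induced operator norm, $\cond(\Theta)$ for the ratio of the largest and the smallest eigenvalue of $\Theta$, and $S\ge S'$ if $S-S'$ is positive semidefinite. A matrix is \emph{positive stable} if all its eigenvalues have positive real part. The central object is
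\[
K=K_t=C_t\Theta-B_t .
\]

Let $\hat B,\hat C,\hat D$ be estimators of the coefficients, with $\hat C$ and $\hat D$ symmetric, and let $\hat\cR$ be the corresponding Riccati map. We call the estimators \emph{consistent} if they converge in probability to $B,C,D$ as the amount of data grows. Such estimators are constructed in \cite[Definition 2.2]{ILRSV}, under Assumption 2.3 of that paper.

\begin{definition}
A solution $S$ of a Riccati equation is the \emph{greatest solution} if $S\ge S'$ for every solution $S'$. The estimator $\hat\Theta$ is the greatest solution of $\hat\cR(S)=0$ if there is one, and $\hat\Theta=0$ otherwise.
\end{definition}

We work under the following conditions.

\begin{ass}\label{ass}
$ $
\begin{enumerate}
\item We have $\E[X^j_sX^k_u]=0$ for all $s,u\in\R$ and $j\ne k$.
\item No component of $X$ vanishes identically.
\item We have $\gamma(s)\to0$ as $s\to\infty$.
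\end{enumerate}
\end{ass}

Part (i) holds when the components are independent. It is a real restriction; see Remark \ref{rem:corr}. Parts (ii) and (iii) follow from \cite[Assumption 2.3]{ILRSV}. The components may be non-Gaussian, they may jump, and each may have its own kind of memory.

Each component has a symmetric spectral measure $\mu_k$, determined by
\[
V_{kk}(s)=\int_\R F_s(\omega)\,\mu_k(d\omega),\qquad F_s(\omega)=\frac{2(1-\cos\omega s)}{\omega^2},
\]
where $F_s(0)=s^2$. For $\lambda>0$ we define
\begin{equation}\label{eq:phi}
\nu_k(d\omega)=\sigma_k^2F_t(\omega)\,\mu_k(d\omega),\qquad \phi_k(\lambda)=\int_\R\frac{\lambda}{\lambda^2+\omega^2}\,\nu_k(d\omega).
\end{equation}

The first two theorems are the main results. Theorem \ref{thm:main} identifies $\Theta$ among the solutions, and Theorem \ref{thm:sharp} shows that its constant is optimal.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, and suppose that at least one of the following is true:
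\begin{enumerate}
\item $\cond(\Theta)\le\kappa_*=7+4\sqrt3$;
\item $\Theta$ has at most two distinct eigenvalues, as is the case when $d\le2$;
\item the functions $V_{11},\dots,V_{dd}$ are proportional on $[0,\infty)$.
\end{enumerate}
Then, for every $t>0$, the matrix $K_t$ is positive stable and $\Theta$ is the greatest solution of \eqref{eq:care}.
\end{thm}

\begin{thm}\label{thm:sharp}
Let $d\ge3$, $\kappa>\kappa_*$, $t>0$ and $\sigma=I$. There are two models $(\Theta,X)$ and $(\Theta',X')$ satisfying Assumption \ref{ass} such that
\[
\Theta'\ge\Theta,\qquad \Theta'\ne\Theta,\qquad \cond(\Theta)<\kappa,\qquad \cond(\Theta')<\kappa,
\]
while
\[
(B_t,C_t,D_t)=(B_t',C_t',D_t')\qquad\text{and}\qquad V=V'\ \text{ on }[0,t].
\]
Both noises are Gaussian with independent components. Each component is a multiple of a Brownian motion plus an independent process with continuously differentiable paths.
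\end{thm}

Thus, for $d\ge3$ and any fixed lag, the coefficients of \eqref{eq:care} determine $\Theta$ among the models that satisfy Assumption \ref{ass} and $\cond(\Theta)\le\kappa$ \emph{if and only if} $\kappa\le7+4\sqrt3$.

We turn to the estimator. If $K$ is positive stable, the operator $\cL(Y)=YK+K^\top Y$ is invertible on symmetric matrices. For $\kappa>1$, put
\begin{equation}\label{eq:q}
m(\kappa)=\sqrt{\frac2{\kappa+1}},\qquad q(\kappa)=\frac{(1+m(\kappa))^2}{m(\kappa)(4+3m(\kappa))}.
\end{equation}
The inequality $q(\kappa)\le1$ is equivalent to $2m(\kappa)^2+2m(\kappa)\ge1$, hence to $m(\kappa)\ge(\sqrt3-1)/2$, and hence to $\kappa\le\kappa_*$. Equality holds only at $\kappa_*$.

\begin{thm}\label{thm:est}
Let the hypotheses of Theorem \ref{thm:main} hold, and fix $t>0$.
\begin{enumerate}
\item If $\hat B,\hat C,\hat D$ are consistent, then $\hat\Theta\to\Theta$ in probability.
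\item If $l(T)(\hat B-B,\hat C-C,\hat D-D)\xrightarrow{d}(Y_B,Y_C,Y_D)$ with $l(T)\to\infty$, then
\[
l(T)(\hat\Theta-\Theta)\xrightarrow{d}\cL^{-1}\big(Y_B^\top\Theta+\Theta Y_B-\Theta Y_C\Theta+Y_D\big).
\]
\item Suppose that $\cond(\Theta)\le\kappa$, where $1<\kappa<\kappa_*$. Let $\phi_*$ be the least value of $\phi_1,\dots,\phi_d$ on the spectrum of $\Theta$, and put
\[
\Lambda=\frac1{2\phi_*}\left(\frac{1+q(\kappa)}{1-q(\kappa)}\right)^2 .
\]
Then $\|\hat\Theta-\Theta\|\le2\Lambda\|\hat\cR(\Theta)\|$ on the event where
\[
\hat C\ge0,\qquad 8\Lambda\|\hat C\Theta-\hat B-K\|\le1,\qquad 16\Lambda^2\|\hat C\|\,\|\hat\cR(\Theta)\|\le1 .
\]
\end{enumerate}
\end{thm}

The constant in (iii) involves no factor depending on the dimension.

\subsection{Examples and discussion}
The standard examples of noise are fractional Brownian motions. If the Hurst indices are equal, Theorem \ref{thm:main}(iii) applies. If they differ, the greatest solution can be wrong, and at short lags the threshold is again explicit.

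\begin{thm}\label{thm:fbm}
Let the components of $X$ be independent fractional Brownian motions with Hurst indices $H_1,\dots,H_d\in(0,1)$.
\begin{enumerate}
\item Let $\delta$ be the length of the smallest interval containing $\frac12,H_1,\dots,H_d$. If
\[
\cond(\Theta)^\delta<(1+\sqrt2)^4,
\]
then, for all sufficiently small $t$, the matrix $K_t$ is positive stable and $\Theta$ is the greatest solution of \eqref{eq:care}.
\item Let $d=3$, $H_1>H_3$ and $H_2=(H_1+H_3)/2$, and let $\kappa^{H_1-H_3}>(1+\sqrt2)^4$. There is a matrix $\Theta$ with $\cond(\Theta)=\kappa$ such that, for every $\sigma$ and all sufficiently small $t$, equation \eqref{eq:care} has a greatest solution $\Theta_+\ne\Theta$. If $\hat B,\hat C,\hat D$ are consistent, then $\hat\Theta\to\Theta_+$ in probability.
\end{enumerate}
\end{thm}

When $H_3\le\frac12\le H_1$, the exponents in the two parts agree, so the constant in (i) is sharp. Beyond Theorem \ref{thm:main}, we do not determine the threshold for fractional noises at other lags.

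The last theorem shows that the choice of a solution matters already in the classical Brownian model, and for matrices $\Theta$ arbitrarily close to the identity. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$.

\begin{thm}\label{thm:many}
Let Assumption \ref{ass} hold with $d\ge2$ and $V_{11}=\dots=V_{dd}$. Suppose that $e_1,\Theta e_1,\dots,\Theta^{d-1}e_1$ span $\R^d$, and let $\sigma=\diag(1,\varepsilon,\dots,\varepsilon^{d-1})$. For every $t>0$ and all sufficiently small $\varepsilon>0$, equation \eqref{eq:care} has exactly $2^d$ solutions, and exactly $2^{d-1}$ of them are positive definite. If $\hat B,\hat C,\hat D$ are consistent, then each of the latter is a limit in probability of positive definite solutions of $\hat\cR(S)=0$.
\end{thm}

For $d=2$ the spanning condition only says that $\Theta$ is not diagonal. Consequently, the consistency statement for $\Theta$ in \cite[Theorem 2.4]{ILRSV} does not hold for an arbitrary choice of a positive definite solution. Its proof uses a result of \cite{VVITT} that requires $D_t$ to be positive definite. Theorem \ref{thm:est} restores the conclusion for the greatest solution, under the hypotheses of Theorem \ref{thm:main}.

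\begin{remark}
Theorem \ref{thm:sharp} concerns the Riccati equation at one lag, together with the values of $V$ up to that lag. It does not exclude estimators that use other features of the data.
\end{remark}

\begin{remark}\label{rem:corr}
A rotation makes $V(t)$ diagonal for one given $t$, as in \cite[Remark 2.1]{ILRSV}, but this is weaker than Assumption \ref{ass}(i). Without that assumption, no bound $\kappa>1$ on the condition number suffices. Let $d=2$, let $\Theta$ have distinct eigenvalues, and let $\sigma X=u_1\xi_1+u_2\xi_2$, where $u_1,u_2\in\R^2$ and $\xi_1,\xi_2$ are independent fractional Brownian motions with different Hurst indices. Define $\phi_j$ by \eqref{eq:phi} from $\xi_j$. The computation in Lemma \ref{lem:K} gives $K=\sum_j\phi_j(\Theta)u_ju_j^\top$, so that
\[
\det K=\det[\phi_1(\Theta)u_1,\ \phi_2(\Theta)u_2]\,\det[u_1,u_2].
\]
For small $t$, the ratio $\phi_1/\phi_2$ takes different values at the two eigenvalues, by \eqref{eq:short} below. If $u_1$ is not an eigenvector of $\Theta$, the first factor is therefore non-zero at $u_2=u_1$. A small change of $u_2$ makes $\det K<0$, and Lemma \ref{lem:ric}(ii) produces a solution larger than $\Theta$.
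\end{remark}

\section{Worked examples}\label{sec:ex}
We first exhibit the extremal configuration. The matrix
\[
\Theta=\begin{pmatrix}2&-2&-1\\-2&5&4\\-1&4&8\end{pmatrix}
\]
has the eigenvalues $3$ and $6\pm3\sqrt3$, so that $\cond(\Theta)=7+4\sqrt3$. By Lemma \ref{lem:K}, the columns of $K$ are $\phi_k(\Theta)e_k$. Let the measures $\nu_1,\nu_2,\nu_3$ concentrate at very high frequencies, near $\pm3$, and near $0$, respectively. After normalization, the columns tend to
\[
\Theta e_1=\begin{pmatrix}2\\-2\\-1\end{pmatrix},\quad
36\,\Theta(\Theta^2+9I)^{-1}e_2=\begin{pmatrix}-1\\4\\-1\end{pmatrix},\quad
9\,\Theta^{-1}e_3=\begin{pmatrix}-1\\-2\\2\end{pmatrix}.
\]
These vectors add up to zero. Thus the limiting matrix is singular precisely at the threshold.

For fractional noise with Hurst indices $0.9$, $0.5$ and $0.1$, the short-lag threshold of Theorem \ref{thm:fbm} is $(1+\sqrt2)^5\approx82$. If all Hurst indices are at least $\frac12$, then every $\Theta$ with $\cond(\Theta)\le(1+\sqrt2)^8\approx1154$ is the greatest solution at short lags.

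All the simulated and real data examples in \cite{ILRSV} are bivariate, so Theorem \ref{thm:main}(ii) applies to those models. Spurious solutions are nevertheless close at hand. Take the matrix
\[
\Theta=\begin{pmatrix}0.5&0.1\\0.1&0.3\end{pmatrix}
\]
from the simulations there, a standard Brownian noise, and $\sigma_1>\sigma_2$. As $t\to0$ we have $t^{-2}K_t\to\sigma^2/2$ and $t^{-2}C_t\to\gamma(0)$. The equation $\Theta\gamma(0)+\gamma(0)\Theta=\sigma^2$ gives $\gamma_{22}(0)=(0.01\sigma_1^2+0.39\sigma_2^2)/0.224$. By Lemma \ref{lem:ric}(ii), there is a solution that tends to
\[
\Theta-\frac{\sigma_2^2}{\gamma_{22}(0)}\,e_2e_2^\top .
\]
This limit is positive definite exactly when $\sigma_1^2>41\sigma_2^2$. For $\sigma_1=10\sigma_2$ it has about $0.139$ in place of the entry $0.3$.

\section{Proofs}\label{sec:proofs}
Section \ref{sec:lemmas} contains the lemmas. The theorems are proved in the remaining subsections, in the order in which they were stated.

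\subsection{Auxiliary lemmas}\label{sec:lemmas}
Lemma \ref{lem:K} computes $K$. Lemmas \ref{lem:ric} and \ref{lem:pert} record standard facts about Riccati equations. Lemma \ref{lem:cone} is the stability criterion, and Lemmas \ref{lem:geom} and \ref{lem:gauss} provide the cones to which it is applied. Lemma \ref{lem:refl} produces the counterexamples.

\begin{lemma}\label{lem:K}
Under Assumption \ref{ass}, the measures $\nu_k$ are finite, non-zero and free of atoms. Moreover, $\cR(\Theta)=0$, the matrix $C$ is positive definite, and
\[
Ke_k=\phi_k(\Theta)e_k,\qquad k=1,\dots,d .
\]
\end{lemma}

\begin{proof}
We use the spectral representation of processes with stationary increments \cite{Yag}. There is a vector $Z$ of mutually orthogonal random measures with control measures $\mu_k$, where $\int(1+\omega^2)^{-1}\mu_k(d\omega)<\infty$, such that
\[
X_s=\int\frac{e^{i\omega s}-1}{i\omega}\,Z(d\omega),\qquad U_s=\int e^{i\omega s}(\Theta+i\omega I)^{-1}\sigma\,Z(d\omega).
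\]
The mass of the spectral measure of $U$ at a point $\omega$ is the limit of $\frac1{2T}\int_{-T}^Te^{-i\omega s}\gamma(s)\,ds$, which is zero. Hence $\mu_k$ has no atoms. As $\mu_k\ne0$ and $F_t$ has only countably many zeros, the claim about $\nu_k$ follows.

Put $J=\int_0^tU_s\,ds$. Then $\Cov(J)=C$, $\E[J(U_t-U_0)^\top]=-B$ and $\sigma X_t=U_t-U_0+\Theta J$. Taking the covariance matrix of the last identity gives $\cR(\Theta)=0$. We also obtain
\[
K=\E[J(\sigma X_t)^\top]=\sum_k\int(\Theta+i\omega I)^{-1}e_ke_k^\top\,\nu_k(d\omega).
\]
Since $\nu_k$ is symmetric, $(\Theta+i\omega I)^{-1}$ may be replaced by its real part $\Theta(\Theta^2+\omega^2I)^{-1}$. This is the formula for $Ke_k$. Finally, for $u\in\R^d$,
\begin{equation}\label{eq:C}
u^\top Cu=\sum_k\int|u^\top(\Theta+i\omega I)^{-1}e_k|^2\,\nu_k(d\omega).
\end{equation}
If the $k$th term is zero, the rational function in it has infinitely many zeros and vanishes identically. Expanding it at infinity gives $u^\top\Theta^ne_k=0$ for all $n\ge0$. If all terms are zero, then $u=0$.
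\end{proof}

In the next two lemmas, $B,C,D$ are arbitrary real matrices with $C$ and $D$ symmetric, and $K_S=CS-B$. For symmetric $S$ and $\Delta$,
\begin{equation}\label{eq:expand}
\cR(S-\Delta)=\cR(S)+\Delta K_S+K_S^\top\Delta-\Delta C\Delta .
\end{equation}

\begin{lemma}\label{lem:ric}
Let $S$ be a solution of $\cR(S)=0$.
\begin{enumerate}
\item If $C\ge0$ and $K_S$ is positive stable, then $S$ is the greatest solution.
\item Let $C$ be positive definite. Let $W$ be a real matrix of full column rank with $K_S^\top W=WM$, where $M$ or $-M$ is positive stable. Define $P$ by $M^\top P+PM=W^\top CW$, and put $\Delta=WP^{-1}W^\top$. Then $S-\Delta$ is a solution and $\tr(C\Delta)=2\tr M$. We have $\Delta\ge0$ in the first case and $\Delta\le0$ in the second. The spectrum of $K_{S-\Delta}$ is that of $K_S$, with the eigenvalues of $M$ replaced by their negatives.
\item If $C$ is positive definite and $K_S$ has $d$ distinct positive eigenvalues, then there are exactly $2^d$ solutions. They are $S$ and the matrices obtained in (ii) from the non-zero invariant subspaces of $K_S^\top$.
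\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $S-\Delta$ is a solution, then \eqref{eq:expand} gives $\Delta=\int_0^\infty e^{-K_S^\top u}\Delta C\Delta\,e^{-K_Su}\,du\ge0$.

(ii) The same integral formula shows that $P$ is positive definite in the first case and negative definite in the second. We have
\[
\Delta K_S+K_S^\top\Delta=WP^{-1}(M^\top P+PM)P^{-1}W^\top=\Delta C\Delta
\]
and $\tr(C\Delta)=\tr((M^\top P+PM)P^{-1})=2\tr M$. The matrices $K_S$ and $K_{S-\Delta}=K_S-C\Delta$ agree on $\ker W^\top$, while
\[
W^\top K_S=M^\top W^\top,\qquad W^\top K_{S-\Delta}=-PMP^{-1}W^\top .
\]
This gives the statement about the spectrum.

(iii) If $S-\Delta$ is a solution, then $K_S^\top\Delta=\Delta(C\Delta-K_S)$, so the range of $\Delta$ is invariant under $K_S^\top$. If $\Delta\ne0$, write $\Delta=WP^{-1}W^\top$, where the columns of $W$ form a basis of the range. Then \eqref{eq:expand} forces $P$ to solve the equation in (ii). Hence solutions correspond bijectively to invariant subspaces, of which there are $2^d$.
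\end{proof}

\begin{lemma}\label{lem:pert}
Let $\cR(S)=0$. Suppose that $\cL_S(Y)=YK_S+K_S^\top Y$ is invertible on symmetric matrices, with $\|\cL_S^{-1}\|\le\Lambda$. Put $E=\hat\cR(S)$ and $N=\hat CS-\hat B-K_S$. If $8\Lambda\|N\|\le1$ and $16\Lambda^2\|\hat C\|\|E\|\le1$, then $\hat\cR$ has a zero $\hat S$ with
\[
\|\hat S-S\|\le2\Lambda\|E\|,\qquad \|\hat S-S-\cL_S^{-1}E\|\le4\Lambda^2\|E\|\big(\|N\|+\Lambda\|\hat C\|\|E\|\big).
\]
If, in addition, $K_S$ is positive stable and $\hat C\ge0$, then $\hat S$ is the greatest solution of $\hat\cR=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:expand}, the equation $\hat\cR(S+Y)=0$ is equivalent to
\[
Y=\cL_S^{-1}\big(E-YN-N^\top Y-Y\hat CY\big).
\]
Let $R=2\Lambda\|E\|$, so that $\Lambda\|\hat C\|R\le\frac18$. On the ball $\|Y\|\le R$, the right side has norm at most $(\frac12+\frac14+\frac18)R$ and Lipschitz constant at most $\frac12$. Its fixed point $Y$ gives $\hat S=S+Y$ and both estimates.

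Put $K'=\hat C\hat S-\hat B=K_S+N+\hat CY$. Then $\Lambda\|K'-K_S\|\le\frac14$. If $K_S$ is positive stable, then $P=\cL_S^{-1}I$ is positive definite, $\|P\|\le\Lambda$, and $PK'+K'^\top P\ge\frac12I$. By Lyapunov's criterion, $K'$ is positive stable. Now apply Lemma \ref{lem:ric}(i).
\end{proof}

Let $w$ be a unit vector in a real Hilbert space, and write $x^\perp=x-\ip xw w$. For $q>0$, consider the circular cone
\[
\cC_q=\big\{x:\ \ip xw>0,\ \|x^\perp\|\le\sqrt q\,\ip xw\big\}.
\]
We call $x\in\cC_q$ \emph{inner} if the second inequality is strict. By the triangle inequality, $\cC_q$ is closed under sums and under convergent integrals with respect to non-zero positive measures. A sum with an inner term is inner, and so is an integral whose integrand is inner almost everywhere.

\begin{lemma}\label{lem:cone}
Let $\Theta$ be symmetric, let $\phi_1,\dots,\phi_d$ be positive functions on its spectrum, and let $K$ have the columns $\phi_k(\Theta)e_k$. Let $q\le1$. Suppose that there are vectors $a(\lambda)\in\cC_q$, indexed by the eigenvalues of $\Theta$, and $v_0,v_1,\dots,v_d\in\cC_q$, of which $v_1,\dots,v_d$ are inner, such that
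\[
\ip{a(\lambda)}{v_0}=1,\qquad \ip{a(\lambda)}{v_k}=\phi_k(\lambda),\quad k=1,\dots,d .
\]
Then $K$ is positive stable. If $q<1$ and $\phi_*=\min_{k,\lambda}\phi_k(\lambda)$, then
\begin{equation}\label{eq:res}
\|(K+iyI)^{-1}\|\le\frac{1+q}{1-q}\,\frac1{\sqrt{\phi_*^2+y^2}},\qquad y\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Let $z=x+iy$ with $x\ge0$. We complexify the Hilbert space and extend $\ip\cdot\cdot$ bilinearly. Put $c_k=v_k+zv_0$ and $\beta_k=\ip{c_k}w$. The real part $v_k+xv_0$ of $c_k$ is inner, and the imaginary part is a real multiple of $v_0$. Therefore
\[
\|c_k^\perp\|^2=\|(v_k+xv_0)^\perp\|^2+y^2\|v_0^\perp\|^2<q\big(\ip{v_k+xv_0}w^2+y^2\ip{v_0}w^2\big)=q|\beta_k|^2 .
\]
Put $\alpha(\lambda)=\ip{a(\lambda)}w$, $\xi(\lambda)=a(\lambda)^\perp/\alpha(\lambda)$ and $\eta_k=c_k^\perp/\beta_k$. Then $\|\xi(\lambda)\|\le\sqrt q$, $\|\eta_k\|<\sqrt q$, and
\begin{equation}\label{eq:factor}
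\phi_k(\lambda)+z=\ip{a(\lambda)}{c_k}=\alpha(\lambda)\beta_k\big(1+\ip{\xi(\lambda)}{\eta_k}\big).
\end{equation}
Let $P_\lambda$ be the spectral projections of $\Theta$. Comparing columns, we find
\[
K+zI=\alpha(\Theta)(I+A)\diag(\beta_1,\dots,\beta_d),\qquad A=\sum_{\lambda,k}\ip{\xi(\lambda)}{\eta_k}\,P_\lambda e_ke_k^\top .
\]
We have $A=A_1^*A_2$, where
\[
A_1u=\sum_\lambda\xi(\lambda)\otimes P_\lambda u,\qquad A_2u=\sum_k\eta_k\otimes u_ke_k .
\]
The terms of each sum are orthogonal, so $\|A_1\|\le\sqrt q$ and $\|A_2\|<\sqrt q$. Hence $\|A\|<q\le1$, and $K+zI$ is invertible. As this holds in the whole closed right half-plane, $K$ is positive stable.

If $q<1$, then $\|(K+zI)^{-1}\|\le(1-q)^{-1}\max_{\lambda,k}|\alpha(\lambda)\beta_k|^{-1}$. By \eqref{eq:factor}, $|\alpha(\lambda)\beta_k|\ge|\phi_k(\lambda)+z|/(1+q)$. Taking $z=iy$ gives \eqref{eq:res}.
\end{proof}

\begin{lemma}\label{lem:geom}
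Let $\kappa>1$, $\rho=(\kappa-1)/(\kappa+1)$ and $g(x)=(1,x,x^2,\dots)\in\ell^2$. There is a unit vector $w\in\ell^2$ such that $g(x)\in\cC_{q(\kappa)}$ for $x^2\le\rho$, and $g(x)$ is inner for $0<x^2<\rho$.
\end{lemma}

\begin{proof}
For $|x|<1$, put $m_x=\sqrt{1-x^2}$ and $c_x=(2+m_x)/(2+2m_x)$. Then $c_x<1$, and $c_x$ is strictly increasing in $|x|$. Since $1-c_xx^2=m_x(1+m_x)/2$, we have
\[
\|g(x)\|=\frac1{m_x}=1+\frac{x^2/2}{1-c_xx^2}.
\]
Let $c$ be the value of $c_x$ at $x=\sqrt\rho$, where $m_x=m(\kappa)$, and set
\[
h=\Big(1,0,\frac12,0,\frac c2,0,\frac{c^2}2,\dots\Big).
\]
For $x^2\le\rho$ we obtain
\[
\ip{g(x)}h=1+\frac{x^2/2}{1-cx^2}\ge\|g(x)\|,
\]
with strict inequality if $0<x^2<\rho$. Moreover, by \eqref{eq:q},
\[
\|h\|^2=1+\frac1{4(1-c^2)}=1+q(\kappa).
\]
With $w=h/\|h\|$, it follows that $\|g(x)\|^2\le(1+q(\kappa))\ip{g(x)}w^2$, strictly if $0<x^2<\rho$. This is the claim.
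\end{proof}

\begin{lemma}\label{lem:gauss}
Let $G(x)\in L^2(\R)$ be the function $u\mapsto(2/\pi)^{1/4}e^{-(u-x)^2}$, so that $\ip{G(x)}{G(y)}=e^{-(x-y)^2/2}$. Define $x_*>0$ by $e^{x_*^2/2}=1+\sqrt2$, and put
\[
h=\frac{2+\sqrt2}8\big(G(-x_*)+G(x_*)\big)+\frac{2-\sqrt2}4\,G(0).
\]
Then $\ip h{G(x)}=\frac12$ for $x\in\{0,\pm x_*\}$, and $w=\sqrt2\,h$ is a unit vector. For $0<|x|<x_*$, the vector $G(x)$ is an inner point of $\cC_1$.
\end{lemma}

\begin{proof}
We have
\[
\ip h{G(x)}=\tfrac14e^{-x^2/2}\big(2-\sqrt2+\sqrt2\cosh(x_*x)\big).
\]
As $\cosh(x_*^2)=3$, this equals $\frac12$ at $0$ and $\pm x_*$. The three weights in $h$ add up to one, so $\|h\|^2=\frac12$. Next,
\[
e^{x^2/2}\Big(\ip h{G(x)}-\frac12\Big)=\sum_{n\ge1}\frac{x^{2n}}{2^{n+1}n!}\left(\frac{x_*^{2n}}{\sqrt2\,(2n-1)!!}-1\right).
\]
Since $x_*^2<2$, we have $x_*^{2n}/(2n-1)!!<\frac43<\sqrt2$ for $n\ge2$. Thus the series divided by $x^2$ is strictly decreasing in $|x|$. It vanishes at $x_*$, so it is positive for $0<|x|<x_*$. For such $x$ we get $\ip{G(x)}w>1/\sqrt2$, while $\|G(x)\|=1$.
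\end{proof}

For $m,n>0$, let
\[
\Gamma(m,n)=\begin{pmatrix}1&m&n\\m&1&m\\n&m&1\end{pmatrix}.
\]

\begin{lemma}\label{lem:refl}
Let $p\in\R^3$ be a positive probability vector, and suppose that all entries of $\Gamma p$ are less than $\frac12$, where $\Gamma=\Gamma(m,n)$. Put $o=(\sqrt{p_1},\sqrt{p_2},\sqrt{p_3})^\top$, $O=2oo^\top-I$ and $\Theta=O\diag(\lambda_1,\lambda_2,\lambda_3)O$. If $\psi_k(\lambda_j)=\alpha_j\Gamma_{jk}\beta_k$ with positive $\alpha_j$ and $\beta_k$, then the matrix with the columns $\psi_k(\Theta)e_k$ has negative determinant.
\end{lemma}

\begin{proof}
The matrix $O$ is symmetric and orthogonal, and $\det O=1$. The matrix in question is $O\diag(\alpha)(O\circ\Gamma)\diag(\beta)$, where $\circ$ is the entrywise product. Here
\[
O\circ\Gamma=2\diag(o)\,\Gamma\diag(o)-I .
\]
The first term on the right is symmetric. It is also similar to $2\Gamma\diag(p)$, whose entries are positive and whose row sums are less than one. Hence $O\circ\Gamma$ is a negative definite $3\times3$ matrix, and its determinant is negative.
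\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
By Lemmas \ref{lem:K} and \ref{lem:ric}(i), it is enough to show that $K$ is positive stable.

\textbf{Case (i).} Let $\kappa$ be any number with $1<\kappa\le\kappa_*$ and $\cond(\Theta)\le\kappa$. Then $q(\kappa)\le1$. Take $\rho$, $g$ and $w$ from Lemma \ref{lem:geom}. Let $\lambda_0$ be the geometric mean of the extreme eigenvalues of $\Theta$, and put
\[
\zeta(x)=\frac{x^2-\lambda_0^2}{x^2+\lambda_0^2}.
\]
Then $|\zeta(\lambda)|\le\rho$ for every eigenvalue $\lambda$ of $\Theta$, and $|\zeta(\omega)|\le1$ for every real $\omega$. Hence the vectors
\[
a(\lambda)=\frac{2\lambda_0^2\lambda}{\lambda^2+\lambda_0^2}\,g\Big(\frac{\zeta(\lambda)}{\sqrt\rho}\Big),\qquad v(\omega)=\frac1{\omega^2+\lambda_0^2}\,g\big(\sqrt\rho\,\zeta(\omega)\big)
\]
belong to $\cC_{q(\kappa)}$, and $v(\omega)$ is inner unless $\omega\in\{0,\pm\lambda_0\}$. From
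\[
\ip{g(x)}{g(y)}=\frac1{1-xy},\qquad 1-\zeta(\lambda)\zeta(\omega)=\frac{2\lambda_0^2(\lambda^2+\omega^2)}{(\lambda^2+\lambda_0^2)(\omega^2+\lambda_0^2)}
\]
we obtain
\[
\ip{a(\lambda)}{v(\omega)}=\frac\lambda{\lambda^2+\omega^2}.
\]
Now set
\[
v_0=\frac1\pi\int_\R v(\omega)\,d\omega,\qquad v_k=\int_\R v(\omega)\,\nu_k(d\omega).
\]
These integrals converge in $\ell^2$, and they are inner because the measures have no atoms. The Poisson kernel has total mass $\pi$, so $\ip{a(\lambda)}{v_0}=1$. By \eqref{eq:phi}, $\ip{a(\lambda)}{v_k}=\phi_k(\lambda)$. Thus Lemma \ref{lem:cone} applies with $q=q(\kappa)$.

\textbf{Case (ii).} Let the spectrum be contained in $\{\lambda_1,\lambda_2\}$, with $\lambda_1\ne\lambda_2$. In $\R^2$ with $w=(1,1)/\sqrt2$, the cone $\cC_1$ is the closed positive quadrant without the origin. Apply Lemma \ref{lem:cone} with $a(\lambda_j)=e_j$, $v_0=(1,1)$ and $v_k=(\phi_k(\lambda_1),\phi_k(\lambda_2))$.

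\textbf{Case (iii).} The measures $\mu_k$ are proportional, and so are the functions $\phi_k$. Hence $K$ is the product of $\phi_1(\Theta)$ and a positive diagonal matrix. A product of two positive definite matrices has positive eigenvalues. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $\cG$ be the convex cone of functions $f=c_0+\tilde f$ on $\R$, where $c_0>0$ is a constant, $\tilde f$ is even and continuous, and $(1+\omega^2)\tilde f(\omega)$ lies between two positive constants. We consider Gaussian noises with independent components and $\mu_k(d\omega)=f_k(\omega)\,d\omega$, where $f_k\in\cG$. Such a component is a multiple of a Brownian motion plus the integral of an independent stationary Gaussian process with spectral density $\tilde f_k$. The latter process has continuous paths, since its increments over a time $s$ have variance $O(|s|)$. Assumption \ref{ass} holds, by the Riemann--Lebesgue lemma. For $f\in\cG$ we write
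\[
\phi[f](\lambda)=\int_\R\frac\lambda{\lambda^2+\omega^2}\,F_t(\omega)f(\omega)\,d\omega .
\]

\textbf{Step 1: a model with $\det K<0$.} Fix $\kappa_1\in(\kappa_*,\kappa)$ and put $m=m(\kappa_1)$. Let
\[
(\lambda_1,\lambda_2,\lambda_3)=(\kappa_1^{-1/2},1,\kappa_1^{1/2}),\qquad
\psi_1(\lambda)=\frac1\lambda,\quad \psi_2(\lambda)=\frac{2\lambda}{1+\lambda^2},\quad \psi_3(\lambda)=\lambda .
\]
Then $\psi_k(\lambda_j)=\alpha_j\Gamma_{jk}\beta_k$ with
\[
\Gamma=\Gamma(m,1/\kappa_1),\qquad \alpha=(\sqrt{\kappa_1},1/m,\sqrt{\kappa_1}),\qquad \beta=(1,m,1).
\]
For $p=\frac1{12}(3+\sqrt3,\ 6-2\sqrt3,\ 3+\sqrt3)^\top$, a direct calculation gives
\[
\Gamma\big(m(\kappa_*),1/\kappa_*\big)\,p=\Gamma\Big(\frac{\sqrt3-1}2,\ 7-4\sqrt3\Big)\,p=\Big(\frac12,\frac12,\frac12\Big)^\top .
\]
Since $\kappa_1>\kappa_*$, all entries of $\Gamma p$ are less than $\frac12$. Let $\Theta_0$ be the direct sum of the matrix from Lemma \ref{lem:refl} and $I_{d-3}$, and let $\psi_k=\psi_2$ for $k>3$. Then $\cond(\Theta_0)=\kappa_1$, and the matrix with the columns $\psi_k(\Theta_0)e_k$ has negative determinant.

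Each $\psi_k$ is a pointwise limit of functions $\phi[f]$ with $f\in\cG$. Indeed, suppose that $F_t(\omega_0)>0$. Take even continuous bumps that concentrate at $\pm\omega_0$ and have integral one against $F_t$, and add a small element of $\cG$. This approximates $\lambda/(\lambda^2+\omega_0^2)$. Such $\omega_0$ are dense, and $\psi_1,\psi_2,\psi_3$ are limits of positive multiples of these functions as $\omega_0\to0,1,\infty$. Hence there are $f_1,\dots,f_d\in\cG$ for which the model with the matrix $\Theta_0$ has $\det K<0$.

This inequality survives a small change of $\Theta_0$. Orthogonal matrices with no zero entry are dense in the orthogonal group. We can therefore fix a positive definite $\Theta$ with $\cond(\Theta)<\kappa$ and $\det K<0$ whose eigenvalues are distinct and whose eigenvectors have no zero entry. From now on, $\lambda_1,\dots,\lambda_d$ are these eigenvalues and $o_1,\dots,o_d$ are corresponding unit eigenvectors.

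\textbf{Step 2: a second solution close to $\Theta$.} For $\vartheta\in[0,1]$, consider the model with the matrix $\Theta$ and the densities $f_k^\vartheta=(1-\vartheta)f_k+\vartheta f_1$. Its matrices $B^\vartheta,C^\vartheta,D^\vartheta,K^\vartheta$ are affine in $\vartheta$. We have $\det K^0<0$, while $K^1=\phi[f_1](\Theta)$ is positive definite. So the polynomial $\det K^\vartheta$ changes sign at some $\vartheta_0\in(0,1)$.

For every small $\varepsilon>0$ we have $\det(K^{\vartheta_0}+\varepsilon I)\ne0$. Near $\vartheta_0$, the function $\det(K^\vartheta+\varepsilon I)$ then keeps its sign, whereas $\det K^\vartheta$ takes both signs. By the intermediate value theorem, $K^\vartheta$ has an eigenvalue in $(-\varepsilon,0)$ for some $\vartheta$ arbitrarily close to $\vartheta_0$. Hence there are $\vartheta_n\to\vartheta_0$, numbers $\tau_n<0$ with $\tau_n\to0$, and unit vectors $u_n$ such that $(K^{\vartheta_n})^\top u_n=\tau_nu_n$. By Lemma \ref{lem:ric}(ii),
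\[
\Theta_n=\Theta+\frac{2|\tau_n|}{u_n^\top C^{\vartheta_n}u_n}\,u_nu_n^\top
\]
solves the Riccati equation of the model $\vartheta_n$. Clearly $\Theta_n\ge\Theta$ and $\Theta_n\ne\Theta$. Since $C^{\vartheta_0}$ is positive definite, $\Theta_n\to\Theta$. In particular, $\cond(\Theta_n)<\kappa$ for large $n$.

\textbf{Step 3: a noise that fits the second solution.} Put $K_n=C^{\vartheta_n}\Theta_n-B^{\vartheta_n}$, so that $K_n\to K^{\vartheta_0}$. The eigenvalues and unit eigenvectors of $\Theta_n$ can be labelled so that $\lambda_{j,n}\to\lambda_j$ and $o_{j,n}\to o_j$. By Lemma \ref{lem:K}, $o_j^\top K^{\vartheta_0}e_k=\phi[f_k^{\vartheta_0}](\lambda_j)\,o_j^\top e_k$. As $o_j^\top e_k\ne0$, it follows that
\[
\varepsilon_{jk,n}=\frac{o_{j,n}^\top K_ne_k}{o_{j,n}^\top e_k}-\phi[f_k^{\vartheta_n}](\lambda_{j,n})\longrightarrow0 .
\]
We remove these discrepancies without changing $V$ on $[0,t]$. For a real $\chi\in C_c^\infty(t,\infty)$, let $\tilde\chi(\omega)=\int\cos(\omega u)\chi(u)\,du$. This is an even Schwartz function. Since $F_s$ is the Fourier transform of $(s-|u|)_+$, we have
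\[
\int_\R F_s(\omega)\tilde\chi(\omega)\,d\omega=2\pi\int(s-u)_+\,\chi(u)\,du=0,\qquad 0\le s\le t .
\]
Similarly, since $2\lambda/(\lambda^2+\omega^2)$ is the Fourier transform of $e^{-\lambda|u|}$,
\[
\int_\R\frac\lambda{\lambda^2+\omega^2}\,F_t(\omega)\tilde\chi(\omega)\,d\omega=\frac{2\pi(\cosh\lambda t-1)}{\lambda^2}\int e^{-\lambda u}\chi(u)\,du .
\]
The functions $e^{-\lambda_ju}$ are linearly independent on $(t,\infty)$. So there are $\chi_1,\dots,\chi_d$ for which the matrix $(\int e^{-\lambda_ju}\chi_l(u)\,du)_{j,l}$ is invertible. For large $n$ we can therefore add to $f_k^{\vartheta_n}$ a linear combination of $\tilde\chi_1,\dots,\tilde\chi_d$, with coefficients tending to zero, so that the resulting function $f'_{k,n}$ satisfies
\[
\phi[f'_{k,n}](\lambda_{j,n})=\phi[f_k^{\vartheta_n}](\lambda_{j,n})+\varepsilon_{jk,n},\qquad j=1,\dots,d .
\]
The constants in the definition of $\cG$ can be chosen uniformly in $\vartheta$, so $f'_{k,n}\in\cG$ for large $n$.

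Fix such an $n$. Let $X$ have the densities $f_k^{\vartheta_n}$, let $X'$ have the densities $f'_{k,n}$, and put $\Theta'=\Theta_n$. Then $V=V'$ on $[0,t]$. By construction, $\phi[f'_{k,n}](\Theta')e_k=K_ne_k$ for every $k$. By Lemma \ref{lem:K}, this means that
\[
C'\Theta'-B'=C\Theta'-B .
\]
The matrices $B$ and $B'$ are skew-symmetric. Taking symmetric parts gives $(C'-C)\Theta'+\Theta'(C'-C)=0$. Hence $C'=C$, and then $B'=B$. Finally, $\Theta'$ solves the Riccati equations of both models, so $D'=D$. \qed

\subsection{Proof of Theorem \ref{thm:est}}
By Theorem \ref{thm:main}, $K$ is positive stable. We apply Lemma \ref{lem:pert} with $S=\Theta$. There
\[
E=(\hat B-B)^\top\Theta+\Theta(\hat B-B)-\Theta(\hat C-C)\Theta+\hat D-D,\qquad N=(\hat C-C)\Theta-(\hat B-B).
\]
If the coefficients are consistent, then $E$ and $N$ tend to zero in probability, and $\hat C$ is positive definite with probability tending to one. This proves (i). In (ii), the lemma gives $\hat\Theta-\Theta=\cL^{-1}E+O_P(l(T)^{-2})$, and the claim follows from Slutsky's theorem.

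For (iii), the proof of Theorem \ref{thm:main}(i) shows that \eqref{eq:res} holds with $q=q(\kappa)<1$. By Plancherel's formula,
\[
\cL^{-1}E=\int_0^\infty e^{-K^\top u}Ee^{-Ku}\,du=\frac1{2\pi}\int_\R\big((K+iyI)^{-1}\big)^*E\,(K+iyI)^{-1}\,dy .
\]
Since $\int_\R(\phi_*^2+y^2)^{-1}dy=\pi/\phi_*$, we obtain $\|\cL^{-1}\|\le\Lambda$. Lemma \ref{lem:pert} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:fbm}}
Put $b_k=1-2H_k$. The measure $\mu_k$ is a multiple of $|\omega|^{b_k}d\omega$, and Assumption \ref{ass} holds. We have $t^{-2}F_t\le1$ and $t^{-2}F_t\to1$ as $t\to0$. Dominated convergence and a change of variables give
\begin{equation}\label{eq:short}
t^{-2}\phi_k(\lambda)\longrightarrow c_k\sigma_k^2\lambda^{b_k},\qquad c_k>0 .
\end{equation}
Thus $t^{-2}K_t\to K_0$, where $K_0$ has the columns $c_k\sigma_k^2\Theta^{b_k}e_k$.

\textbf{Proof of item (i).} Put $b_0=0$. The numbers $b_0,\dots,b_d$ lie in an interval of length $2\delta$, and the logarithms of the eigenvalues of $\Theta$ lie in an interval of length $\log\cond(\Theta)$. By hypothesis, the product of these lengths is less than $8\log(1+\sqrt2)=(2x_*)^2$. We can therefore choose $\varrho>0$ and $\bar x,\bar y\in\R$ so that the finitely many numbers
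\[
x(\lambda)=\varrho\log\lambda-\bar x,\qquad y_k=b_k/\varrho-\bar y,\quad k=0,\dots,d,
\]
all lie in $(-x_*,x_*)\setminus\{0\}$. Then
\[
\lambda^{b_k}=e^{(x(\lambda)+\bar x)(y_k+\bar y)}=\alpha(\lambda)\beta_k\,\ip{G(x(\lambda))}{G(y_k)}
\]
with positive $\alpha(\lambda)$ and $\beta_k$. By Lemma \ref{lem:gauss}, we may apply Lemma \ref{lem:cone} with $q=1$ and
\[
a(\lambda)=\alpha(\lambda)G(x(\lambda)),\qquad v_0=\beta_0G(y_0),\qquad v_k=c_k\sigma_k^2\beta_kG(y_k).
\]
Hence $K_0$ is positive stable, and so is $K_t$ for small $t$. The claim follows from Lemma \ref{lem:ric}(i).

\textbf{Proof of item (ii).} Let $\delta_0=H_1-H_3$, $m=\kappa^{-\delta_0/4}$ and $\lambda_j=\kappa^{(j-2)/2}$ for $j=1,2,3$. Since $b_k=b_2+(k-2)\delta_0$, we have
\[
\lambda_j^{b_k}=\lambda_j^{b_2}\,m^{-(j-2)^2}\cdot m^{(j-k)^2}\cdot m^{-(k-2)^2}.
\]
The middle factor is the $(j,k)$ entry of $\Gamma(m,m^4)$. Let $p=\frac18(2+\sqrt2,\ 4-2\sqrt2,\ 2+\sqrt2)^\top$. By Lemma \ref{lem:gauss}, all entries of $\Gamma(m_0,m_0^4)p$ equal $\frac12$ when $m_0=\sqrt2-1$. Our hypothesis says that $m<m_0$. Thus Lemma \ref{lem:refl} provides a matrix $\Theta$ with $\cond(\Theta)=\kappa$ and $\det K_0<0$. It follows that $\det K_t<0$ for small $t$. The sign does not depend on $\sigma$, which only rescales the columns.

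In particular, $K_t$ has a negative eigenvalue. We also have $\tr K_t=\sum_ke_k^\top\phi_k(\Theta)e_k>0$. So the other two eigenvalues have a positive sum and a positive product, and they lie in the open right half-plane. Apply Lemma \ref{lem:ric}(ii) to the negative eigenvalue. This gives a solution $\Theta_+\ne\Theta$ for which $C\Theta_+-B$ is positive stable. It is the greatest solution by Lemma \ref{lem:ric}(i), and Lemma \ref{lem:pert} with $S=\Theta_+$ shows that $\hat\Theta\to\Theta_+$. \qed

\subsection{Proof of Theorem \ref{thm:many}}
Here $K=\phi_1(\Theta)\sigma^2$, and $\phi_1$ does not depend on $\varepsilon$. This matrix is similar to $\sigma\phi_1(\Theta)\sigma$. By the Courant--Fischer theorem, its eigenvalues $\tau_1\ge\dots\ge\tau_d$ satisfy
\[
c\,\varepsilon^{2(j-1)}\le\tau_j\le c'\varepsilon^{2(j-1)}
\]
for $\varepsilon<1$, where $c$ and $c'$ are the extreme eigenvalues of $\phi_1(\Theta)$. For small $\varepsilon$ they are distinct, and $\tau_1>\tau_2+\dots+\tau_d$. By Lemma \ref{lem:ric}, there are exactly $2^d$ solutions $\Theta-\Delta_A$, indexed by the sets $A\subset\{1,\dots,d\}$, and
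\[
\Delta_A\ge0,\qquad \tr(C\Delta_A)=2\sum_{j\in A}\tau_j .
\]

The term $k=1$ in \eqref{eq:C} does not depend on $\varepsilon$, and it is positive for $u\ne0$ by the spanning condition. Hence $C\ge c''I$ with $c''>0$ independent of $\varepsilon$. If $1\notin A$, then $\|\Delta_A\|\le\tr\Delta_A=O(\varepsilon^2)$, so $\Theta-\Delta_A$ is positive definite for small $\varepsilon$. If $1\in A$, then $\tr(C\Theta)=\tr K$ gives
\[
\tr\big(C(\Theta-\Delta_A)\big)=\sum_{j\notin A}\tau_j-\sum_{j\in A}\tau_j<0,
\]
so $\Theta-\Delta_A$ is not positive definite.

Finally, for $S=\Theta-\Delta_A$, the matrix $K_S$ has the eigenvalues $-\tau_j$ for $j\in A$ and $\tau_j$ for $j\notin A$. They are non-zero and no two of them add up to zero, so $\cL_S$ is invertible. Lemma \ref{lem:pert} yields solutions of $\hat\cR=0$ that converge to $S$ in probability. If $S$ is positive definite, they are positive definite with probability tending to one. \qed

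\end{document}
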